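# Deterministic Metric Distortion of Top-$k$ Voting at Every Ratio $k/n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal metric distortion $W_k(n)$ of deterministic top-$k$ voting on $n$ candidates, for all $k<n$, up to an additive $O((n-k)^{-1/3})$. The answer is an explicit function of $k/n$ with five algebraic pieces. It is an upper bound for every $k<n$, and it is the exact limit whenever $n\to\infty$ and $k/n$ converges in $(0,1)$. The result disproves the conjecture of Sun and Zhu that polar metrics determine $W_k(n)$. We also extend their exact per-profile formula from top-2 to top-3 ballots with $n\ge4$.

**Keywords:** Computational social choice, Metric distortion, Voting, Top-$k$ ballots

## 1 Introduction

A voting mechanism must choose a candidate from rankings, although the quality of its choice depends on costs that it never sees. In the metric model these costs are distances. The *distortion* of a mechanism is the worst ratio between the total cost of its winner and that of the best candidate. With complete rankings, the optimal deterministic distortion is $3$ [2, 5].

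Ballots are often shorter than that. Let $W_k(n)$ be the optimal deterministic distortion when each voter ranks only her favorite $k$ of $n$ candidates. Sun and Zhu [10] computed the distortion of every candidate in every top-2 profile, and deduced $W_2(n)$ for all $n$. For general $k$, the known bounds [1, 2, 6] are
$$\max(3,\ 2n/k-1)\le W_k(n)\le 6n/k+1 .$$
Thus, when voters rank half of the candidates, the answer is only known to lie between $3$ and $13$. What is it, for this and every other fraction?

### 1.1 Our results

Let $\varphi=(1+\sqrt5)/2$, and let $\psi=1.46557\ldots$ be the real root of $\psi^3=\psi^2+1$. Define $B$ on $[\psi,\infty)$ by the following table.

| Range of $\lambda$ | $B(\lambda)$ | Range of $1-1/B(\lambda)$ |
|---|---|---|
| $[\varphi,\infty)$ | $1+\frac1\lambda$ | $(0,\varphi^{-2}]$ |
| $[\sqrt{5/2},\varphi]$ | $\frac1{\lambda-1}\Big(1+\frac{(2\lambda-3)(1+\lambda-\lambda^2)}{\lambda^2+\lambda-4}\Big)$ | $[\varphi^{-2},\frac12]$ |
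| $[\frac32,\sqrt{5/2}]$ | $\frac1{\lambda^2-2}$ | $[\frac12,\frac34]$ |
| $[\psi,\frac32]$ | $\frac{\lambda-1}{\lambda^2-2}+\frac1{2-\lambda}$ | $[\frac34,\alpha^*]$ |

Here $\alpha^*=1-1/B(\psi)=0.8007\ldots$. The function $B$ is continuous and has negative derivative on each closed piece. For $0<\alpha\le\alpha^*$, let $\Lambda(\alpha)$ be the solution of $B(\lambda)=1/(1-\alpha)$. For $\alpha>\alpha^*$, let $\Lambda(\alpha)=\psi$. Put $F(\alpha)=1+2\Lambda(\alpha)$.

**Theorem 1.** *There is an absolute constant $K$ such that for all $1\le k<n$,*
$$F(k/n)-K(n-k)^{-1/3}\ \le\ W_k(n)\ \le\ F(k/n).$$
*If $k/n\le\varphi^{-2}$, then $W_k(n)=F(k/n)=2n/k-1$.*

| $k/n$ | $1/3$ | $3/7$ | $1/2$ | $3/4$ | $5/6$ |
|---|---|---|---|---|---|
| Previous lower bound | $5$ | $11/3$ | $3$ | $3$ | $3$ |
| Previous upper bound | $19$ | $15$ | $13$ | $9$ | $8.2$ |
| Limit of $W_k(n)$ | $5$ | $21/5$ | $1+\sqrt{10}$ | $4$ | $1+2\psi\approx3.9311$ |

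Theorem 1 settles both questions raised in [10]. The bound $2n/k-1$ is exact for large $n$, and polar metrics do not determine $W_k(n)$ (Corollary 12).

Our second result concerns single profiles. Let $t_w$ be the fraction of voters who rank $w$. Let $\nu_I$ be the fraction whose first $|I|$ places hold exactly the set $I$. Let $\nu_{c\setminus w}$ be the fraction who rank $c$ first and omit $w$.

**Theorem 2.** *In every top-3 profile with $n\ge4$, the distortion of $w$ is*
$$1+2\max\left(\frac{1-t_w}{t_w},\ \max_{\substack{w\notin I\\ 1\le|I|\le2}}\frac{1-\Pr[w\succ a\text{ for some }a\in I]}{1-\nu_I},\ \max_{c\ne w}\frac{2-t_w-\Pr[w\succ c]}{1+\Pr[w\succ c]-\nu_{c\setminus w}}\right).$$
*All distortions can therefore be computed from the ballot frequencies in $O(n^3)$ time.*

The upper bound in Theorem 1 rests on a description of the profiles in which every candidate has high distortion. In such a profile, each widely ranked candidate is tied to a large *bloc* of voters (Lemma 6). Bounding the approval of one candidate at a time gives the first and third pieces of $B$. The second and fourth pieces depend on how different blocs can overlap, and we obtain them by reweighting the voters.

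### 1.2 Related work

**Metric distortion with full rankings.** Distortion originates with Procaccia and Rosenschein [9]. Anshelevich et al. [2] introduced the metric version and proved the lower bound of $3$. It was attained by Gkatzelis, Halpern and Shah [5], and more simply by Kizilkaya and Kempe [7]. We work with the biased metrics of Charikar and Ramakrishnan [3].

**Metric distortion with partial rankings.** The lower bound $2n/k-1$ is due to Kempe [6], and the upper bound $6n/k+1$ to Anagnostides, Fotakis and Patsilinakos [1]. The closest work is [10]. The metric behind the last term of Theorem 2 appears there, in an example showing that their reduction fails for $k=3$.

**Tournament rules.** Building on the weighted uncovered set of Munagala and Wang [8], Charikar, Ramakrishnan, Tan and Wang [4] gave a tournament rule for full rankings with distortion at most $1+2\psi$. Our Lemmas 4 and 5 adapt their block-moving and covering arguments to truncated ballots. At $\lambda=\psi$, our thresholds correspond to theirs. They also use half-integral biased metrics for lower bounds.

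## 2 Preliminaries

We write $a\succ_v b$ if voter $v$ ranks $a$ and either ranks $b$ lower or omits it. We write $a\succeq_v b$ if $a\succ_v b$ or $a=b$. A pseudometric on voters and candidates is *consistent* with the profile if $v$ is at least as close to $a$ as to $b$ whenever $a\succ_v b$.

The distortion $\mathscr D(w)$ is the supremum, over consistent pseudometrics, of the average distance from the voters to $w$ divided by the least such average over all candidates. Then $W_k(n)$ is the supremum of $\min_w\mathscr D(w)$ over top-$k$ profiles.

Fix $w$. For a vector $x\ge0$ indexed by the candidates, put
$$z_v=\min_{b:\,w\succeq_v b}x_b,\qquad g_v=\max_{a\succeq_v b}(x_a-x_b).$$
Note that $g_v\ge x_w-z_v\ge0$.

**Lemma 3** ([3]; for top-$k$ ballots, [10, Corollary 2]). *We have $\mathscr D(w)=1+2\sup_x \mathbb E[z_v]/\mathbb E[g_v]$, where $x\ge 0$ ranges over vectors with a zero entry. Here $0/0=0$, and $z/0=\infty$ for $z>0$.*

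**Definition 1 (Bad profiles).** Fix $\lambda$. Candidate $c$ *beats* $w$ if $\mathbb E[z_v]>\lambda\,\mathbb E[g_v]$ for some $x\ge0$ with $x_c=0$. A profile is *bad* if every candidate is beaten, or equivalently if $\min_w\mathscr D(w)>1+2\lambda$.

We view the electorate $V$ as a unit interval, divided into finitely many subintervals on which the ballot is constant. For $X\subseteq V$, we write $|X|$ for its measure. This does not change $W_k(n)$: badness is witnessed by finitely many strict linear inequalities in the ballot frequencies, so it survives a small perturbation to rational frequencies.

Let $S_w$ be the set of voters who rank $w$, so that $t_w=|S_w|$. For a set $I$ of candidates, let
$$Y_I(w)=\{v: w\succ_v a\text{ for some }a\in I\}.$$
Throughout, $\alpha=k/n$. Since each voter ranks $k$ candidates,
$$\frac1n\sum_w|S_w\cap X|=\alpha|X|\qquad\text{for all }X\subseteq V.\tag{1}$$

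## 3 Reducing metrics

Let $\theta$ be the $k$-th smallest entry of $x$. We use two observations:
$$\text{every ballot contains some $a$ with $x_a\ge\theta$};\qquad z_v\le\min(\theta,x_w)\text{ for }v\in S_w.\tag{2}$$
The second holds because at most $k-1$ candidates precede a ranked candidate.

*Proof of Theorem 2.* Let $x_c=0$. We may assume $c\neq w$. Put $y=\min(\theta,x_w)$, and replace $x_a$ by $\min(x_a,y)$ for every $a\ne w$. By (2), no $z_v$ changes. No $g_v$ increases: pairs starting at $w$ still contribute $x_w-z_v$, and the positive part of any other difference cannot grow.

At most two entries are now below $y$. So for some $b\notin\{c,w\}$,
$$x_c=0,\qquad x_b=\gamma,\qquad x_w=y+s,\qquad x_a=y\text{ otherwise},$$
where $0\le\gamma\le y$ and $s\ge0$. Each $z_v$ is linear in $(\gamma,y,s)$. With $a$ denoting any candidate outside $\{b,c,w\}$, the values of $g_v$ are as follows.

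| Ballot | $g_v$ |
|---|---|
| $w\succ_v c$ | $y+s$ |
| $(c,b,w)$; $(c,b,a)$ | $s$; $0$ |
| $c$ first, $b$ not second | $y+s-\gamma$ if $w$ is ranked, otherwise $y-\gamma$ |
| $(b,c,w)$; $(b,c,a)$ | $\max(\gamma,s)$; $\gamma$ |
| $(a,c,w)$ | $\max(y,y+s-\gamma)$ |
| any other | $y$ |

Hence $g_v$ is linear on each of the cones $s\le\gamma$ and $s\ge\gamma$. By the mediant inequality, the ratio in Lemma 3 is maximized on an extreme ray of one of them. These rays are $(0,0,1)$, $(1,1,0)$, $(0,1,0)$ and $(1,1,1)$. They give the first term, the second term with $I=\{c\}$, the second term with $I=\{b,c\}$, and the third term, respectively.

The numerator for $I=\{b,c\}$ is $1-t_w$ plus the frequencies of $(b,c,w)$ and $(c,b,w)$. All other quantities can be tabulated in $O(n^3)$ time. ∎

For general $k$, we extract a single level set of $x$ instead. Fix $\lambda\ge\psi$ and define
$$h(p)=1-\lambda(1-p),\qquad \kappa=\min\Big(1-\frac1\lambda,\frac1{1+\lambda}\Big),\qquad \beta=h(1-\kappa),\qquad \eta=h(\beta).$$
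For $\lambda\le\varphi$, this gives $\kappa=1-1/\lambda$, $\beta=2-\lambda$ and $\eta=1+\lambda-\lambda^2$. For $\lambda\ge\varphi$, it gives $\kappa=\beta=1/(1+\lambda)$ and $\eta\le0$. In both cases,
$$h(\kappa)\le0,\qquad \eta\le\kappa\le\beta .$$
For $\lambda\le\varphi$, the inequality $\eta\le\kappa$ is exactly $\lambda^3\ge\lambda^2+1$.

**Definition 2 (Heavy candidates and blocs).** Candidate $w$ is *heavy* if $t_w>\beta$, and *light* otherwise. For $d\in J$, the *bloc* $P(d,J)$ is the set of voters who rank $d$ and rank only members of $J$ above it.

**Lemma 4.** *Suppose $c$ beats a heavy candidate $w$. Let $d\in I$, where $|Y_I(c)|\le\min(\kappa,|Y_I(w)|)$.*

1. *$\Pr[d\succ w]>\kappa$.*
2. *If also $t_d\le t_w$ or $|Y_I(w)|\ge\kappa$, then some $J\supseteq I$ with $w\notin J$ satisfies $|Y_J(w)|<h(|P(d,J)|)$.*

*Proof.* Let $x$ witness that $c$ beats $w$. Put
$$y_2=\min(\theta,x_w),\qquad y_1=\min\big(y_2,\max_{a\in I}x_a\big),\qquad \pi_v=\max_{a\succeq_v d}x_a,\qquad Y=Y_I(w).$$
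By (2), $\pi_v\ge\theta$ for $v\notin S_d$. Choose $T\subseteq S_w\setminus Y$ of measure $\max(0,\kappa-|Y|)$, taking the voters with the smallest $\pi_v$ first. This is possible because $t_w>\kappa$. If $|Y|\ge\kappa$, take $T=\emptyset$.

Let $r_v=\max(y_1,\min(y_2,\pi_v))$, and assign each voter an interval
$$L_v=\begin{cases}[z_v,x_w)&v\in Y\cup T,\\ [y_1,r_v)&v\in Y_I(c)\setminus(Y\cup T),\\ [0,r_v)&\text{otherwise.}\end{cases}$$
We check that $L_v$ has length at most $g_v$.

- In the first case, this was noted in Section 2.
- In the second case, suppose $r_v>y_1$. Then $y_1<y_2$, so $y_1\ge x_d$ and $r_v-y_1\le\pi_v-x_d\le g_v$.
- In the third case, $v\notin Y_I(c)$. If $v$ omits $c$, then $g_v\ge\theta\ge r_v$ by (2). Otherwise $a\succeq_v c$ for all $a\in I$, so $g_v\ge\max(y_1,\pi_v)\ge r_v$.

It follows that
$$\int_0^{x_w}\Pr[z_v>s]\,ds=\mathbb E[z_v]>\lambda\,\mathbb E[g_v]\ge\lambda\int_0^{x_w}\Pr[s\in L_v]\,ds .$$
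So for some $s\in[0,x_w)$, the sets $Z=\{v:z_v\le s\}$ and $U=\{v:s\notin L_v\}$ satisfy
$$|Z|<h(|U|),\qquad\text{and in particular}\quad|U|>\kappa.\tag{3}$$

*Suppose $s\ge y_2$.* By (2), $Z\supseteq S_w$ and $U$ avoids $Y\cup T$. Then $h(|U|)\le h(1-\kappa)=\beta<|Z|$, contradicting (3).

*Suppose $s<y_1$.* A voter in $Y\setminus Y_I(c)$ has $w\succ_v c$, so $L_v=[0,x_w)$. Thus $U\subseteq T\cup Y_I(c)$. This set has measure at most $\kappa$ by hypothesis, again contradicting (3).

*Hence $y_1\le s<y_2$.* Let $J=\{a:x_a\le s\}$. Then $I\subseteq J$, $w\notin J$ and $Z=Y_J(w)$. The bloc $P=P(d,J)$ equals $\{v:\pi_v\le s\}$. Voters in $Y$ have $z_v\le y_1$, so
$$U\subseteq T\cup(P\setminus Y).$$
Every voter in $T\cup P$ has $d\succ_v w$, so (3) proves part 1.

If $T\subseteq P$, then (3) also proves part 2. Otherwise $T\neq\emptyset$, so the hypothesis of part 2 gives $t_d\le t_w$. By the choice of $T$, it contains $(P\cap S_w)\setminus Y$. Hence $U\subseteq T\cup(S_d\setminus S_w)$. But $|S_d\setminus S_w|\le|S_w\setminus S_d|\le|Y|$, so $|U|\le\kappa$, contradicting (3). ∎

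**Lemma 5.** *There is no cycle of heavy candidates in which each beats the next.*

*Proof.* Suppose there is one. Let $N(d)=\{a:\Pr[d\succ a]\le\beta\}$, and choose $d$ on the cycle so that $N(d)$ has the most elements.

Let $c'$ precede $d$ on the cycle. Lemma 4(1), applied to this edge with $I=\{c'\}$, gives $\Pr[c'\succ d]>\kappa$. Since $\Pr[d\succ d]=0$, walking forward from $d$ we find $c$ beating $w$ with
$$\Pr[c\succ d]\le\kappa<\Pr[w\succ d].$$
Apply Lemma 4(2) with $I=\{d\}$ to obtain $J$, and write $P=P(d,J)$.

We have $h(|P|)>|Y_J(w)|>\kappa\ge h(\beta)$, so $|P|>\beta$. Voters in $P$ prefer $d$ to every candidate outside $J$. Therefore $N(d)\subseteq J$, and also $|P|\le\Pr[d\succ w]<1-\kappa$.

The last inequality gives $|Y_J(w)|<\beta$, so $J\subseteq N(w)$. Finally, $w\in N(w)\setminus J$. Thus $N(w)$ strictly contains $N(d)$, a contradiction. ∎

**Lemma 6.** *In a bad profile, every heavy $w$ has a light candidate $d_w$ and a set $I_w\ni d_w$ such that*
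$$|Y_{I_w}(w)|<h(p_w),\qquad\text{where } P_w=P(d_w,I_w)\text{ and }p_w=|P_w|.$$

*Proof.* Starting at $w$, repeatedly pass to a candidate that beats the current one. By Lemma 5 we reach a light candidate $d$. This gives a path $d=w_0,w_1,\dots,w_m=w$ in which each candidate beats the next and only $d$ is light.

We prove the statement for $w_1,\dots,w_m$ in turn, always with this $d$. For $w_1$, apply Lemma 4(2) with $I=\{d\}$.

Suppose $I$ works for $w_j$. Then $|Y_I(w_j)|<h(t_d)\le\eta\le\kappa$. If $|Y_I(w_{j+1})|\le|Y_I(w_j)|$, the same $I$ works for $w_{j+1}$. Otherwise Lemma 4(2) applies and supplies a new set. ∎

Fix these objects, and put $C_w=S_w\setminus Y_{I_w}(w)$. For heavy $w$ and $w'$, we have
$$\kappa<p_w\le\beta,\qquad|S_w\setminus C_w|<h(p_w)\le\eta,\qquad C_w\subseteq S_a\text{ for all }a\in I_w,\tag{4}$$
$$P_w\cap P_{w'}\ne\emptyset\ \Longrightarrow\ d_{w'}\in I_w\ \text{ or }\ d_w\in I_{w'}.\tag{5}$$
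For (5), a common voter ranks both $d_w$ and $d_{w'}$, and one of them is weakly above the other.

## 4 The upper bound for $\lambda\ge 3/2$

This section and the next prove the following.

**Proposition 7.** *If $\lambda\ge\psi$ and a bad top-$k$ profile exists, then $1/(1-\alpha)\le B(\lambda)$.*

This gives the upper bound in Theorem 1. Indeed, if $W_k(n)>F(\alpha)$, then some profile is bad for a value $\lambda>\Lambda(\alpha)$. But then $B(\lambda)<B(\Lambda(\alpha))\le1/(1-\alpha)$.

**Lemma 8.** *In a bad profile, let $w,w'$ be heavy, with $t_w\le t_{w'}$ and $P_w\cap P_{w'}\neq\emptyset$. For every $\mu\in[0,1]$,*
$$t_w+\mu\,|S_w\setminus S_{d_{w'}}|\le\beta+(1+\mu)\eta .$$

*Proof.* The case $\mu=0$ follows from (4), so it suffices to treat $\mu=1$. If $d_{w'}\in I_w$, then $|S_w\setminus S_{d_{w'}}|\le\eta$, and we are done.

Otherwise $d_w\in I_{w'}$ by (5). Then $S_{d_w}\cap S_{d_{w'}}$ contains $C_{w'}$, which has measure at least $t_{w'}-\eta$. Therefore
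$$|S_w\setminus S_{d_{w'}}|\le|S_w\setminus S_{d_w}|+|S_{d_w}\setminus S_{d_{w'}}|\le\eta+\beta-(t_{w'}-\eta).$$
Adding $t_w\le t_{w'}$ finishes the proof. ∎

*Proof of Proposition 7 for $\lambda\ge3/2$.* If $\lambda\ge\varphi$, then $\eta\le0$, so (4) rules out heavy candidates. Hence $\alpha\le\beta=1/(1+\lambda)$, as required.

If $3/2\le\lambda\le\sqrt{5/2}$, then (4) gives $\alpha\le\max_wt_w\le\beta+\eta=3-\lambda^2$, as required.

Now let $\sqrt{5/2}\le\lambda\le\varphi$, and put
$$r=1-2\beta=2\lambda-3,\qquad\mu=\frac{\eta}{r-\eta}.\tag{6}$$
Since $r-2\eta=2\lambda^2-5\ge0$, we have $\mu\in[0,1]$. Also $(1+\mu)\eta=\mu r$.

Let $w_1$ be a heavy candidate of largest approval $t_{w_1}$. Let $w_2$ have largest approval among the heavy candidates whose blocs avoid $P_{w_1}$. Omit either one if it does not exist.

Blocs have measure above $\kappa>1/3$, so no three are pairwise disjoint. Thus Lemma 8 applies to every heavy $w$, with $w'=w_1$ or $w'=w_2$.

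Choose $R\subseteq V$ of measure $r$ avoiding $S_{d_{w_1}}\cup S_{d_{w_2}}$. Every heavy candidate satisfies
$$t_w+\mu|S_w\cap R|\le\beta+\mu r,$$
and every light candidate does so trivially. By (1), $\alpha(1+\mu r)\le\beta+\mu r$. This rearranges to $1/(1-\alpha)\le(1+\mu r)/(\lambda-1)=B(\lambda)$. ∎

## 5 The upper bound for $\psi\le\lambda\le3/2$

In this range we count omissions. Fix a bad profile and let $O_w=V\setminus S_w$. By (1), the average of $|O_w\cap X|$ over the candidates is $(1-\alpha)|X|$. Put
$$u=\lambda-1=1-\beta,\qquad f(p)=u-h(p)=2u-\lambda p,\qquad f_0=f(\beta)=u-\eta=\lambda^2-2 .$$
Our target is $B(\lambda)=u/f_0+1/\beta$. We have $f(u)=u\beta$ and $\eta-u\beta=1-2u$. Since $1.4655<\lambda\le1.5$,
$$u>0.465,\qquad\eta<0.318,\qquad\eta-f_0<0.171<\lambda f_0,\qquad f_0\le\beta^2\le\min(\eta,2f_0).\tag{7}$$
For the bound $\beta^2\le\eta$, note that $\eta-\beta^2=(\lambda-1)(3-2\lambda)$.

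If $w$ is heavy, $a\in I_w$, and $U$ is a set of measure $u$ avoiding $S_a$, then (4) gives
$$|O_w\cap U|\ge f(p_w).\tag{8}$$

Call $w$ *popular* if $|O_w|<\eta$. A popular candidate is heavy. By (8) with $a=d_w$, it has $f(p_w)<\eta$, so $p_w>(2u-\eta)/\lambda>0.4$.

**Lemma 9.** *Among popular candidates, having intersecting blocs is an equivalence relation with at most two classes.*

*Proof.* For popular $w$, let $e_w=\beta-|C_w|\ge0$. Since $|C_w|>1-\eta-h(p_w)$,
$$e_w<\eta-f_0-\lambda(\beta-p_w)<0.171-(\beta-p_w).$$
By (4), any two light candidates $a,a'\in I_w$ satisfy $|S_a\setminus S_{a'}|\le e_w$.

Suppose three popular candidates, indexed $1,2,3$, have $P_2$ meeting both $P_1$ and $P_3$, while $P_1\cap P_3=\emptyset$. By (5), the pair $\{d_1,d_2\}$ lies in $I_1$ or $I_2$, and the pair $\{d_2,d_3\}$ lies in $I_2$ or $I_3$. So $|S_{d_1}\setminus S_{d_3}|$ is at most one of $e_2$, $e_1+e_2$, $e_2+e_3$ and $e_1+e_3$. Therefore
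$$p_1+p_3-\beta\le|S_{d_1}\setminus S_{d_3}|\le0.171+\max(e_1,e_3)<0.342-\beta+\max(p_1,p_3).$$
This contradicts $\min(p_1,p_3)>0.4$, so the relation is transitive. There cannot be three disjoint blocs of measure above $0.4$. ∎

*Proof of Proposition 7 for $\psi\le\lambda\le3/2$.*

**At most one class.** Let $w'$ be a popular candidate of largest approval, and let $U$ have measure $u$ and avoid $S_{d_{w'}}$. If no candidate is popular, take any $U$ of measure $u$. Put $\mu=\beta^2/f_0-1$, which lies in $[0,1]$ by (7).

By Lemma 8, every popular $w$ has
$$|O_w|+\mu|O_w\cap U|\ge(1+\mu)(u-\eta)=\beta^2.$$
The other candidates have $|O_w|\ge\eta\ge\beta^2$. Averaging gives
$$\frac1{1-\alpha}\le\frac{1+\mu u}{\beta^2}=\frac1\beta+\frac u{f_0}.$$

**Two classes.** Partition $V$ into $V_1$ and $V_2$ so that $V_i$ contains all blocs of class $i$. Number the classes so that $\omega=|V_1|\ge1/2$. Put
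$$b=f(1-\omega),\qquad\xi=\min(1-2u,\ \eta-b).$$
Any $w$ in class 2 has $b\le f(p_w)<\eta$. Hence $0\le\xi<0.07$.

For each voter $v$, choose a set $U(v)$ of measure $u$ avoiding $S_a$, where $a$ is the first light candidate on her ballot. If she ranks no light candidate, choose it arbitrarily. If $v\in P_w$, then $a\in I_w$, so (8) applies to $U(v)$.

Draw $v_i$ uniformly from $V_i$ for $i=1,2$. Then choose a set $X$ of measure $\xi$ avoiding $U(v_1)\cup U(v_2)$. For a weight $\mu\ge0$ to be fixed below, define
$$\Psi(w)=\mathbb E\big[\,|O_w\setminus X|+\mu\,|O_w\cap U(v_1)|\,\big].$$
If $\Psi(w)\ge b$ for every candidate, then averaging gives
$$\frac1{1-\alpha}\le\frac{1-\xi+\mu u}{b}.\tag{9}$$

We bound $\Psi$ using the fact that $pf(p)$ decreases for $p\ge u/\lambda=\kappa$.

- If $w$ is not popular, then $\Psi(w)\ge\eta-\xi\ge b$.
- If $w$ is in class 2, the event $v_2\in P_w$ gives $\Psi(w)\ge p_wf(p_w)/(1-\omega)\ge b$.
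- If $w$ is in class 1, the expression inside $\Psi$ is at least $(1+\mu)f(p_w)$ when $v_1\in P_w$, and at least $f(p_w)-\xi$ always. Hence
$$\Psi(w)\ge f(p)-\xi+\frac p\omega\big(\xi+\mu f(p)\big)\tag{10}$$
with $p=p_w$. The right side decreases for $p\ge\kappa$, because $\xi/\omega<\lambda$. So (10) also holds with $p=\min(\omega,\beta)$.

It remains to choose $\mu$ so that the right side of (10) equals $b$.

*Suppose $\omega\le\beta$.* Then $b\le u\beta$, so $\xi=1-2u$. Take $\mu=b/f(\omega)-1\ge0$. The bound (9) becomes
$$\frac u{f(1-\omega)}+\frac u{f(\omega)}.$$
This is convex in $\omega$ and symmetric about $1/2$. It is therefore at most its value at $\omega=\beta$, which is $1/\beta+u/f_0$.

*Suppose $\omega=\beta+y$ with $y>0$.* Then $b=u\beta+\lambda y\ge f_0$ and $\xi=\eta-b=1-2u-\lambda y$. Take $\mu\ge 0$ with
$$\mu f_0=b-f_0+(\eta-f_0)y/\beta.$$
Using $\eta-f_0\le\lambda f_0$ from (7), we get
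$$1-\xi+\mu u\le u+\lambda y+\frac{u\lambda y}\beta+\frac{ub}{f_0}=\frac b\beta+\frac{ub}{f_0}.$$
So (9) again gives the result. ∎

## 6 Matching lower bounds

Fix $\lambda\in[\psi,\varphi]$ and an integer $M\ge10$. Call $w$ *nearly beaten* if some $x\ge0$ with a zero entry and some $\gamma\ge2/5$ satisfy
$$\mathbb E[z_v]\ge\lambda\gamma-1/M,\qquad\mathbb E[g_v]\le\gamma+1/M.$$
By Lemma 3, such a candidate has $\mathscr D(w)\ge1+2\lambda-14/M$.

We build ballots of varying lengths, all at least $k$, and truncate them to length $k$ at the end. Truncation only removes relations from $\succ_v$, so it cannot decrease $z_v$ or increase $g_v$.

**Lemma 10.** *If $t_w\le\beta$ and $\Pr[w\succ c]\le1/M$ for some $c\ne w$, then $w$ is nearly beaten.*

*Proof.* Take $x_c=0$, $x_w=2$ and all other entries $1$. Then $\mathbb E[z_v]\ge2-t_w-\Pr[w\succ c]\ge\lambda-1/M$, while $\mathbb E[g_v]\le1+\Pr[w\succ c]$. Use $\gamma=1$. ∎

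In particular, every $w$ with $t_w\le1/M$ is nearly beaten. So we may add candidates whom nobody ranks.

**Definition 3 (Spirals).** Let $S\subseteq V$ have measure $\beta$, and split it into $M$ equal parts. A *spiral on $S$* consists of candidates $a_1,\dots,a_{2M^2}$, ranked only by voters in $S$. A voter in part $j\in\{1,\dots,M\}$ ranks the $a_i$ with $i\ge j$. She groups them into *runs*, where run $q\ge0$ holds the indices $j+qM\le i<j+(q+1)M$. She ranks higher-numbered runs first, and lists each run in increasing order of index.

We have $a_{i+1}\succ_v a_i$ only when $a_{i+1}$ starts one of $v$'s runs, and this happens in just one part. Also $t_{a_1}\le1/M$. By Lemma 10, all spiral candidates are nearly beaten, wherever the other candidates are placed. Call $\{a_i:i>M^2\}$ the *head* of the spiral.

**Lemma 11.** *Consider a spiral on $S$, and let $G\subseteq S$. Suppose voters in $G$ rank its head above every candidate outside the spiral. Let $w$ be outside the spiral and below the head for every voter in $S$. If $|S_w\setminus S|\le h(|G|)$, then $w$ is nearly beaten.*

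*Proof.* Put $x_{a_i}=\min(1,2-i/M^2)$, and let all other entries be $1$. For $v\in G$, a pair $a\succ_v a'$ with $x_a>x_{a'}$ lies within one run, so $g_v\le1/M$. Every other voter has $g_v\le1$.

Moreover, $z_v=1$ unless $v\in S_w\setminus S$. Hence $\mathbb E[z_v]\ge1-h(|G|)=\lambda(1-|G|)$. Use $\gamma=1-|G|\ge\lambda-1$. ∎

*Proof of the lower bound in Theorem 1.* For $\alpha\le\varphi^{-2}$, Kempe's bound $W_k(n)\ge2n/k-1$ ([6]; see also [10, Corollary 4]) matches our upper bound. So assume $\alpha>\varphi^{-2}$. Then $F(\alpha)\le2+\sqrt5$, and by enlarging $K$ we may assume $n-k\ge1000$. Put
$$M=\lfloor(n-k)^{1/3}\rfloor,\qquad n'=n-5M^2>k,\qquad\alpha'=k/n',\qquad\lambda=\Lambda(\alpha').$$
We have $0\le\alpha'-\alpha\le5/M$, and $\Lambda$ is Lipschitz on $[\varphi^{-2},1)$. So it suffices to construct a profile in which every candidate is nearly beaten.

**The case $\lambda=\psi$.** Here $\beta=(\lambda-1)(2-\beta-\eta)$. Take a spiral on a set $S$. Split $V\setminus S$ into $H_1,\dots,H_{M-1}$, with $|H_1|=\eta$ and every other part of measure at most $1/M$.

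Add candidates $b_1,\dots,b_{M-1}$. Voters in $S$ insert $b_\ell$ directly below run $M-\ell$. Voters in $H_\ell$ begin their ballots with $b_\ell,\dots,b_{M-1}$. All remaining candidates are *fillers*. There are at least $k$ of them, and they are appended to every ballot.

Lemma 11 with $G=S$ handles $b_1$. Now let $w=b_{\ell+1}$, or let $w$ be a filler and $\ell=M-1$. Give the value $0$ to $b_\ell$. Give the value $1/2$ to $b_1,\dots,b_{\ell-1}$ and to every $a_i$ with $i>(M-\ell)M$. Give the value $1$ to all other candidates.

Let $t=t_{b_\ell}\ge\beta+\eta$. A voter who ranks $b_\ell$ places only candidates of value $1/2$ above it, so she has $g_v\le1/2$. Thus $\mathbb E[g_v]\le1-t/2$.

Voters in $S$ rank every candidate of value below $1$ above $w$, so they have $z_v=1$. Voters in $H_1,\dots,H_\ell$ have $z_v\ge1/2$. All other voters omit $w$, except for a set of measure at most $1/M$. Hence
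$$\mathbb E[z_v]\ge\beta+\frac{t-\beta}2+(1-t)-\frac1M\ge\lambda\Big(1-\frac t2\Big)-\frac1M,$$
where the last step uses $\beta\ge(\lambda-1)(2-t)$. So $w$ is nearly beaten.

**The case $\lambda>\psi$.** Now $B(\lambda)=1/(1-\alpha')$. We use two spirals, on sets $S^1\supseteq G_1$ and $S^2\supseteq G_2$, with $G_2$ disjoint from $S^1$. Each voter lists her candidates from spiral 1, then those from spiral 2, and then her other candidates.

A filler of *type $i\in\{1,2\}$* is ranked by all of $S^i$ and by a further measure $h(|G_i|)$ of voters. By Lemma 11, it is nearly beaten.

In each range of $\lambda$, we divide the voters into three groups and prescribe the fraction of each group that ranks a filler of each type. We also give proportions $q_i$ of the types, such that the $q$-weighted average fraction is $\alpha'$ in every group.

**(a)** $\psi<\lambda\le3/2$. The groups $G_2,H,X$ have measures $u,u,1-2u$, where $u=\lambda-1$. Put $S^1=G_1=H\cup X$ and $S^2=G_2\cup X$.

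Type 1 is omitted only by a fraction $f_0/u$ of $G_2$. Type 2 is omitted only by a fraction $\beta$ of $H$. Their measures outside $S^1$ and $S^2$ are $\eta=h(\beta)$ and $u^2=h(u)$, as required. Take $q_1=(1-\alpha')u/f_0$ and $q_2=(1-\alpha')/\beta$, which sum to $1$. The average fraction is $\alpha'$ in $G_2$ and $H$. In $X$ it is $1$, which only lengthens ballots.

**(b)** $3/2\le\lambda\le\sqrt{5/2}$. The groups $S^1=G_1$, $S^2=G_2$ and $R$ have measures $\beta$, $\beta$ and $r=1-2\beta$.

Besides $G_i$, type $i$ is ranked by a fraction $\alpha'$ of $R$ and a fraction $2\alpha'-1$ of $G_{3-i}$. These voters have total measure $\alpha'-\beta=\eta$. Take $q_1=q_2=1/2$.

**(c)** $\sqrt{5/2}\le\lambda\le\varphi$. Use the groups of (b), and take $\mu$ from (6).

Besides $G_i$, type $i$ is ranked by a fraction $\eta/r$ of $R$. A new *type 0* is ranked by all of $R$ and by a fraction $(\beta-r)/(2\beta)$ of each $G_i$, so its approval is $\beta$. Put
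$$q=(1-\alpha')(1+\mu)=\frac{(1-\beta)(1+\mu)}{1+\mu r},\qquad q_1=q_2=\frac q2,\qquad q_0=1-q.$$
The inequality $q\le1$ is equivalent to $\mu\le1$. The average fraction in $R$ is $1-q/(1+\mu)=\alpha'$. Every type satisfies
$$t_w+\mu|S_w\cap R|=\beta+\mu r=\alpha'(1+\mu r).$$
By symmetry, the average fraction in each $G_i$ is therefore also $\alpha'$.

*Realizing the fractions.* Take $n_i=\lceil q_in'\rceil+M$ fillers of type $i$, and regard each group as a circle of length $1$. In a group with prescribed fraction $\pi_i$, the $j$-th filler of type $i$ is ranked by the arc of length $\pi_i$ starting at $j/n_i$. Each voter then ranks at least
$$\sum_i(n_i\pi_i-1)\ge\alpha'n'+M\alpha'-3\ge k$$
fillers.

It remains to handle type 0 in case (c). Precede these fillers by $M$ extra candidates whose sets of voters grow, in equal steps, to that of the first type-0 filler. Each voter lists her members of this sequence in order. Every member is then preferred to its predecessor by a measure at most $1/M$ of voters, and the first has approval at most $1/M$. Lemma 10 applies to all of them.

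We have used at most $4M^2+M+n'+3(M+1)\le n$ candidates. Any others are left unranked. This completes the proof of Theorem 1. ∎

## 7 Discussion

Sun and Zhu call a biased metric *polar* if $x$ is a $0/1$ vector with exactly one $1$ or exactly one $0$. They conjectured that restricting to these metrics leaves $W_k(n)$ unchanged.

**Corollary 12.** *The conjecture fails for all large $n$ whenever $k/n$ is fixed in $[1/2,3/4)$.*

*Proof.* By Theorem 1, $W_k(n)>4$ for all large $n$. We show that the polar value is at most $4$ when $k\ge n/2$.

Suppose every candidate has polar distortion above $4$. Let $\nu_c$ be the first-place share of $c$. Evaluating Lemma 3 on polar vectors shows that each $w$ either has $t_w<2/5$ or admits some $c\ne w$ with
$$\nu_w\le\Pr[w\succ c]<(3\nu_c-1)/2.$$

Take $w$ with $t_w\ge1/2$ and the corresponding $c$, so that $\nu_c>1/3$. If $t_c<2/5$, then $t_w\le t_c+\Pr[w\succ c]<1/2$, which is false. So the displayed condition applies to $c$ and gives $c'$ with $\nu_{c'}>5/9$. It then applies to $c'$ and gives $c''\ne c'$ with $\nu_{c''}>19/27$. These two shares sum to more than $1$, a contradiction. ∎

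Theorem 1 does not give the exact finite value of $W_k(n)$ when $k/n>\varphi^{-2}$, and its lower bound is uninformative when $n-k$ is bounded. We also do not know whether the exponent $1/3$ is best possible. Theorem 2 may help to determine the three remaining top-3 values, $W_3(5)$, $W_3(6)$ and $W_3(7)$.
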